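\documentclass[12pt]{iopart}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Two-strategy states in batch minority games]{Exponentially many two-strategy states in batch minority games at small $\alpha$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Non-ergodicity in minority games (MG) is usually traced to conserved combinations of the strategy valuations, and exponential numbers of states to market impact corrections. We prove that the standard fake history batch MG, with binary strategies and no impact correction, has exponentially many stationary states with identical conserved quantities. Take $N$ agents, $p=\alpha N$ information values, any fixed number $S\geq2$ of strategies per agent, and $\alpha$ sufficiently small. With probability tending to one as $N\to\infty$, at least $\alpha^{-p/6}$ distinct states can be reached from zero initial valuations, by breaking the ties of the first round suitably. In each state, and in every later round, all but a fraction $O(\alpha^{2/5})$ of the agents follow a fixed alternation between two of their strategies. We obtain the volatility, correlations and strategy frequencies of these states to leading order in $\alpha$. The order $p\ln(1/\alpha)$ of the logarithm of their number is optimal, and they survive sufficiently weak decision noise for times exponential in $p$.
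\end{abstract}

\section{Introduction}

In the minority game \cite{CZ}, $N$ agents respond to one of $p$ public signals, each by using the most successful of $S$ random look-up tables. Above a critical value $\alpha_c(S)$ of $\alpha=p/N$ the persistent order parameters are known. For the batch game they were calculated by generating functional methods in \cite{HC} for $S=2$, and in \cite{SC,DPS} for general $S$. Below $\alpha_c(S)$ much less is understood, especially in the high-volatility regime that follows unbiased initial conditions.

The accepted explanation of non-ergodicity in this phase is linear \cite{MC}. The valuations move in a space of dimension $p$, so many combinations of them are conserved. The predictability $H$ is convex with a connected set of zeros, and the conserved quantities select one of these. Exponentially many states have been found when agents correct for their own market impact \cite{MCZ,DM}. The standard game has no such correction.

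Simulations also show a regularity that this picture does not address. Shayeghi and Coolen \cite{SC} saw that, after an unbiased start, agents in the non-ergodic phase use only one or two strategies, for all $S$ up to six, and left this unexplained. Period-two oscillations of the market have long been known \cite{MLRS}. They were studied for $S=2$ in \cite{HC,GS}, and proved for a non-random game that contains every possible agent \cite{ACGM}. With random strategies and $\alpha>0$, however, the disorder turns the direction of the oscillation a little in every round. The question is whether this motion can ever be confined, since otherwise agents would keep changing their pair of strategies.

In this paper we prove that it can, for every $S\geq2$ and sufficiently small $\alpha$, and in exponentially many ways. The resulting states all start from zero valuations and differ only in the choices made in the first round. The standard game therefore has a second source of non-ergodicity, of the kind found in glasses. The result holds for the actual dynamics at large finite $N$ and for all times. It is an existence theorem: we do not show that a randomly chosen first round leads to one of these states.

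The closest earlier ideas come from spin glasses. Gardner \cite{Gardner} calculated the mean number of metastable states of the Hopfield model. Local optima of the Sherrington--Kirkpatrick model with a gap in their local fields were obtained by second moment methods in \cite{MSS,DGZ}, and Sellke \cite{Sellke} deduced slow mixing from them. We borrow the idea that a shortage of nearly undecided spins gives stability, and Frieze's device \cite{Frieze} of improving a second moment bound by concentration. The MG differs in that there is no energy to decrease, all agents update at once, and the oscillation has a neutral direction whose drift must also be stopped.

We first give definitions and state the theorem. We then identify a local property of a direction, that of being a trap, and show that it confines the dynamics forever. The next two sections count the traps. We apply the result to the strategy frequencies and close with a discussion. Three technical estimates are proved in appendices.

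\section{Definitions}

Agent $i\in\{1,\ldots,N\}$ has tables $R^{ia}\in\{-1,1\}^p$, $a=1,\ldots,S$, with independent unbiased entries. We fix $S$ and $\alpha$, and put $p=\lfloor\alpha N\rfloor$. A \emph{profile} $(a_i)$ assigns a strategy to each agent, and its \emph{mean table} is $N^{-1}\sum_iR^{ia_i}$. Let $b(t)$ be the mean table of the profile $(a_i(t))$ played in round $t$. The rescaled bids are then $A_\mu(t)=\sqrt N\,b_\mu(t)$. With the learning rate scaled to one, the batch MG of \cite{SC} reads
\be
v_{ia}(t)=v_{ia}(0)+R^{ia}\cdot y(t),\qquad y(t+1)=y(t)-b(t),\qquad y(0)=0.
\label{eq:dyn}
\ee
Without decision noise, $a_i(t)$ maximizes $v_{ia}(t)$. If $v(0)=0$, every profile is a legitimate first round. By \emph{weak noise} we mean either of the following, drawn independently for all agents and rounds $t\geq1$.
\begin{itemize}
\item Additive: before the maximum is taken, each valuation receives an independent zero-average term with standard deviation $T\leq\alpha^2$.
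\item Multiplicative: an agent chooses at random with probability at most $\alpha/2$.
\end{itemize}

The observables are
\[
\Xi_{tt'}=\frac1p\sum_\mu A_\mu(t)A_\mu(t'),\qquad C_{tt'}=\frac1N\sum_i\delta_{a_i(t),a_i(t')}.
\]
The squared volatility $\sigma^2$ is the time average of $\Xi_{tt}$. The predictability is $H=(N/p)|\overline b|^2$, where $\overline b$ is the time average of $b(t)$. The frequency $f^i_a$ is the fraction of rounds in which agent $i$ plays $a$. Statements about time averages apply to every limit point.

For a unit vector $e\in\R^p$ we write $\xi_i=(R^{ia}\cdot e)_{a\leq S}$. Let $a_i^+(e)$ be the first index at which $\xi_i$ is largest, and $a_i^-(e)$ the last index at which it is smallest. These two indices always differ. We denote by $m$ the expected maximum of $S$ independent standard Gaussian variables, so that $m\geq1/\sqrt\pi$.

Throughout, $K$, $\kappa$ and the constants in $O(\cdot)$ depend on $S$ only, and $K,\kappa>0$ may change from line to line. The symbol $o(\cdot)$ refers to $\alpha\to0$, uniformly in time and in $N\geq N_0(\alpha)$. The symbol $o_N(\cdot)$ refers to $N\to\infty$ at fixed $\alpha$. `Exponentially small' means exponentially small in $N$ at fixed $\alpha$. We use the scales
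\be
\ell=\ln\frac1\alpha,\quad\Lambda=\ell^{1/4},\quad\delta=\alpha^{2/5},\quad\Delta=\Lambda\delta,\quad\epsilon=\Lambda\sqrt{\alpha/\delta}=\Lambda\alpha^{3/10}.
\label{eq:scales}
\ee

\section{Stationary states for small $\alpha$}

\begin{theorem}
For every $S\geq2$ there is $\alpha_0>0$ such that, for each $\alpha\in(0,\alpha_0)$, the following holds outside a set of tables of exponentially small probability. There is a set $\mathcal E$ of unit vectors with
\[
|\mathcal E|\geq\alpha^{-p/6},
\]
and for each $e\in\mathcal E$ a profile $a^e$, with these properties.

(a) Let all $|v_{ia}(0)|\leq\alpha/4$, for instance $v(0)=0$, and let $a^e$ be played in round $0$. Without noise, and however later ties are broken, in every round $t\geq1$
\be
|b(t)-(-1)^tm\,e|\leq K\delta,
\label{eq:main}
\ee
and all but $K\delta N$ agents play $a_i^+(e)$ if $t$ is even and $a_i^-(e)$ if $t$ is odd. Moreover $H=0$.

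(b) Two such runs with different $e\in\mathcal E$ differ, in every round $t\geq1$, in the choices of at least $\delta N$ agents. For $S\geq3$ their frequencies also satisfy $N^{-1}\sum_{ia}|f_a^i-f_a'^i|\geq\delta$.

(c) With weak noise, the statements in (a) about individual rounds hold for all $1\leq t\leq\exp(p/12)$, with probability at least $1-\exp(-p/12)$.

For each fixed $q_0\in(0,\frac12]$ there is likewise a set of at least $\exp(\kappa q_0^2p)$ unit vectors that satisfy (a) and (c) and have pairwise overlaps $|e\cdot e'|\leq q_0$. Any two of these runs agree, in each round $t\geq1$, on a fraction $1/S+O(q_0+\delta)$ of the agents.
\end{theorem}

By a \emph{state} we mean the permanent regime described in (a). It need not be an exact orbit of period two, and the exceptional agents may change from round to round. Part (a) gives at once, for all $t,t'\geq1$,
\be
\Xi_{tt'}=(-1)^{t-t'}\,\frac{m^2+O(\delta)}{\alpha},\qquad C_{tt'}=\frac{1+(-1)^{t-t'}}2+O(\delta),
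\label{eq:observables}
\ee
and
\be
\frac1N\sum_{ia}\Big|f_a^i-\frac12\big(\delta_{a,a_i^+(e)}+\delta_{a,a_i^-(e)}\big)\Big|=O(\delta).
\label{eq:freq}
\ee
Thus $\sigma^2=(m^2+O(\delta))/\alpha$. For $S=2$ one has $m^2=1/\pi$, which matches the amplitude found in \cite{HC}. As $\alpha\to0$, the strategy frequency distribution tends to a mass $1-2/S$ at $f=0$ and a mass $2/S$ at $f=\frac12$.

The profile $a^e$ is played automatically whenever each $v_{ia}(0)$ is largest at $a=a_i^e$. Every state is therefore reached from an open set of arbitrarily small initial valuations.

The following picture guides the proof. For small $\alpha$ the mean table is close to $m\,y/|y|$, so $y$ changes sign in every round. At this order the direction of $y$ is neutrally stable. The agents who respond to a small turn of $y$ are those with two nearly equal valuations. If a fraction $\epsilon$ of them is missing, the turn is damped. This requires a large deviation of cost about $N\epsilon^2\Delta=\Lambda^3p$. The number of available directions has a logarithm of order $\ell p$, which is larger.

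\section{Dynamics near a trap}

Call a profile \emph{$k$-admissible at $y$} if all but $k\alpha N$ agents satisfy
\[
R^{ia_i}\cdot y\geq\max_aR^{ia}\cdot y-k\alpha .
\]
Let $\hat m=m+O(\epsilon\Delta)$ be the number defined in section \ref{sec:weights}. Given $e$, let $P$ be the orthogonal projection onto $e^\perp$.

A unit vector $e$ is a \emph{trap} if there is a vector $w\perp e$ with
\be
\kappa\sqrt\alpha\leq|w|\leq K\sqrt{\Lambda\alpha}
\label{eq:w}
\ee
for which the following holds. Take either sign, any $\zeta\perp e$ with $|\zeta|\leq3\delta$, and any profile that is $10$-admissible at $y=\pm e+\zeta$. Then all but $O(\delta N)$ agents play $a_i^\pm(e)$, and the mean table $b$ satisfies
\begin{eqnarray}
Pb&=&w+m(1-\epsilon)\zeta+O(\sqrt{\Lambda\alpha\delta}),
\label{eq:T1}\\
b\cdot y&=&\hat m+w\cdot\zeta+\frac m2|\zeta|^2+O(\alpha\ell^2).
\label{eq:T2}
\end{eqnarray}

\begin{proposition}
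\label{prop:dyn}
Let $\alpha$ be small and let $e$ be a trap. There is a profile $a^e$ with the following property. If $a^e$ is played in round $0$, and each later profile is $1$-admissible at the current $y(t)$, then $y(t)$ remains bounded and the statements of Theorem 1(a) about individual rounds hold.
\end{proposition}

\noindent\emph{Proof.} Write $y(t)=(-1)^t\hat m\,r_tu_t$ with $r_t>0$ and $|u_t|=1$. Define
\[
z_t=Pu_t,\qquad x_t=(-1)^t(r_t-{\textstyle\frac12}),\qquad\hat w=w/\hat m,\qquad g_t=(-1)^tb(t)/\hat m-u_t.
\]
Here $z_t$ is the turn away from $e$, and $x_t$ is the imbalance between even and odd rounds. We shall use these consequences of (\ref{eq:scales}) and (\ref{eq:w}):
\[
\sqrt{\Lambda\alpha\delta}=o(\epsilon\delta),\quad\epsilon\delta=o(|w|),\quad|w|=o(\delta),\quad\delta=o(\epsilon),\quad\alpha\ell^2=o(|w|\delta).
\]

\emph{One round.} Suppose that $u_t\cdot e>0$, $|z_t|\leq2\delta$ and $|x_t|\leq\frac14$. Then $y(t)$ is a multiple, by a factor at least $\frac1{10}$, of $(-1)^te+\zeta$, where $\zeta=(-1)^tz_t/(u_t\cdot e)$. The profile is therefore $10$-admissible at that point. From (\ref{eq:T1}), and from (\ref{eq:T2}) divided by $\sqrt{1+|\zeta|^2}$, we get
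\be
Pg_t=(-1)^t\hat w-\epsilon z_t+o(\epsilon\delta),\qquad g_t\cdot u_t=(-1)^t\hat w\cdot z_t+o(|w|\delta).
\label{eq:g}
\ee
In the second relation the terms of order $|\zeta|^2$ cancel up to $O(\epsilon\Delta\delta^2+\delta^4)$. It follows that $|g_t|=O(|w|)$.

The dynamics (\ref{eq:dyn}) is exactly $r_{t+1}u_{t+1}=(1-r_t)u_t+g_t$. Hence
\begin{eqnarray*}
r_{t+1}&=&1-r_t+g_t\cdot u_t+O(|w|^2),\\
u_{t+1}&=&u_t+\frac{g_t-(g_t\cdot u_t)u_t}{1-r_t}+O(|w|^2).
\end{eqnarray*}
Inserting (\ref{eq:g}) gives
\begin{eqnarray}
x_{t+1}&=&x_t-\hat w\cdot z_t+o(|w|\delta),
\label{eq:x1}\\
z_{t+1}&=&z_t+\frac{(-1)^t\hat w-\epsilon z_t}{\frac12-(-1)^tx_t}+o(\epsilon\delta).
\label{eq:z1}
\end{eqnarray}

\emph{Two rounds.} Put $X_t=x_t-\hat w\cdot z_t/(2\epsilon)$, and consider the region
\be
u_t\cdot e>0,\qquad|z_t|\leq\delta,\qquad|X_t|\leq X_*=\frac{\epsilon\delta}{4|\hat w|}.
\label{eq:region}
\ee
By (\ref{eq:w}) we have $\kappa\sqrt{\Lambda\delta}\leq X_*=o(1)$. Also $x_t-X_t=O(|w|\delta/\epsilon)=o(X_*)$. One round changes $u_t$ by $O(|w|)$ and $x_t$ by $O(|w|\delta)$, so (\ref{eq:x1},\ref{eq:z1}) apply twice in succession. The large alternating terms in (\ref{eq:z1}) then combine to
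\[
\hat w\Big[\frac1{\frac12-x_t}-\frac1{\frac12+x_t}\Big]=8x_t\hat w+o(\epsilon\delta).
\]
This leaves
\begin{eqnarray*}
x_{t+2}&=&x_t-2\hat w\cdot z_t+o(|w|\delta),\\
z_{t+2}&=&(1-4\epsilon)z_t+8x_t\hat w+o(\epsilon\delta).
\end{eqnarray*}
In terms of $X_t$ the system is triangular:
\begin{eqnarray*}
X_{t+2}&=&(1-4|\hat w|^2/\epsilon)X_t+o(|w|\delta),\\
z_{t+2}&=&(1-4\epsilon)z_t+8X_t\hat w+o(\epsilon\delta).
\end{eqnarray*}
Consequently
\begin{eqnarray*}
|X_{t+2}|&\leq&X_*-|\hat w|\delta+o(|w|\delta)\leq X_*,\\
|z_{t+2}|&\leq&\delta-4\epsilon\delta+2\epsilon\delta+o(\epsilon\delta)\leq\delta.
\end{eqnarray*}
So (\ref{eq:region}) is invariant under two rounds.

\emph{The first round.} Let $b^\pm$ be the mean tables of the profiles $(a_i^\pm(e))$. By (\ref{eq:T1},\ref{eq:T2}), $b^\pm=\pm\hat me+O(|w|)$. Let each agent independently take $a_i^+$ with probability $\frac34$, and $a_i^-$ otherwise. The resulting mean table has mean square deviation at most $p/N$ from $(3b^++b^-)/4$. Hence some profile $a^e$ gives $y(1)=-\hat me/2+O(|w|)$. Then $z_1$ and $X_1$ are $O(|w|)$, and (\ref{eq:region}) holds at $t=1$.

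The hypotheses of the one-round step therefore hold at every $t\geq1$. This gives the claim about the agents' choices, and (\ref{eq:main}) follows from $b(t)=(-1)^t\hat m(u_t+g_t)$. \hfill$\square$

\section{The trap counting problem}
\label{sec:weights}

We now attach to each direction $e$ a weight $L(e)$, and show that its average is carried by disorder for which $e$ has the local properties of a trap.

Draw a uniform unit vector, conditioned on all coordinates being at most $\ln p/\sqrt p$ in modulus. Round the coordinates to multiples of $1/(\sqrt p\ln p)$, and normalize. Call the resulting law $\nu$. Its vectors obey $|e|_\infty\leq2\ln p/\sqrt p$ and have at most $3\ln^2p$ different coordinate values. The conditioning has probability tending to one, and the rounding moves the vector by $o_N(1)$. The usual bound for spherical caps therefore gives, for fixed $q\in[0,1)$,
\be
(\nu\otimes\nu)\{|e\cdot e'|\geq q\}\leq(1-q^2)^{p/2}\exp(o_N(N)).
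\label{eq:caps}
\ee
All estimates below are uniform over the support of $\nu$.

Let $\D\subset\R^S$ be the set of vectors having two components within $\Delta$ of each other. Its standard Gaussian measure is $O(\Delta)$. Define $\varphi=1-\epsilon$ on $\D$. Off $\D$, let $\varphi$ be the constant $1+O(\epsilon\Delta)$ for which $\varphi$ has Gaussian average one. Note that $\varphi$ is even. For standard Gaussian $\xi$ we set
\[
\hat m=\E[\varphi(\xi)\max_a\xi_a]=m+O(\epsilon\Delta).
\]
With $b^\pm$ the mean tables of $(a_i^\pm(e))$, define
\begin{eqnarray}
&&Y=\sqrt{N/2}\,(b^+-b^-),\qquad\lambda=1/\delta-1,\nonumber\\
&&L(e)=\delta^{-p/2}\exp\Big(-\frac\lambda2|PY|^2\Big)\prod_i\varphi(\xi_i).
\label{eq:L}
\end{eqnarray}
The product removes near-ties. The exponential suppresses the force that would turn $e$. Let $\Prob_e$ be the law under which agents are independent and are reweighted by $\varphi(\xi_i)$. Its normalization is $\exp(o_N(N))$, by the central limit theorem.

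The following lemma, proved in \ref{app:gauss}, lets us average the exponential for binary tables.

\begin{lemma}
\label{lem:gauss}
Partition the $p$ columns into at most $\ln^5p$ fixed classes. Let $\Pi$ project onto the vectors that sum to zero on each class. Let $\G$ be generated by the class sums of all tables, and by the complete tables of a fixed set $I$ of agents. Let $c_{ia}\in\R^2$ be $\G$-measurable and bounded uniformly in $N$, and put
\[
Y^j=N^{-1/2}\sum_{ia}c^j_{ia}R^{ia}\quad(j=1,2),\qquad\Sigma=N^{-1}\sum_{i\notin I}\sum_ac_{ia}c_{ia}^{\sf T}.
\]
For large $N$, outside an event of probability at most $\exp(-N^{1.1})$,
\[
\E\Big[\exp\Big(-\frac{|\Pi Y^1|^2+|\Pi Y^2|^2}2\Big)\Big|\G\Big]\leq\det(1+\Sigma)^{-p/2}\exp(o_N(N)).
\]
If $I$ is empty, this is an equality up to a factor $\exp(o_N(N))$.
\end{lemma}

Our weights are at most $\exp(O_\alpha(N))$, so the exceptional event can be ignored. Take as classes the level sets of $\mu\mapsto e_\mu$. Then the $\xi_i$ are $\G$-measurable, and $\Pi\leq P$. Since $a_i^+\neq a_i^-$, the vector $Y^1=\sqrt\lambda\,Y$ has $\Sigma_{11}=\lambda$ when $I$ is empty. The determinant thus cancels the factor $\delta^{-p/2}$ in (\ref{eq:L}).

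The remaining part $(P-\Pi)Y$ is $\G$-measurable and lies in a space of dimension $O(\ln^2p)$. Under $\Prob_e$, the vector $PY$ is $N^{-1/2}$ times a sum of $N$ independent terms. Each has variance $O(1)$ in every direction, and a mean of norm $o_N(1)$ by Lemma \ref{lem:indep} in \ref{app:gauss}. Hence $|(P-\Pi)Y|^2=o_N(N)$ with $\Prob_e$-probability at least $\frac12$, and
\be
\E L(e)\geq\exp(-o_N(N)).
\label{eq:first}
\ee

Next we specify the properties that we want. Let $\Net$ be the $\alpha^2$-net of $\{\zeta\perp e:|\zeta|\leq3\delta\}$ fixed in \ref{app:response}. Let $a_i^+(\zeta)$ be the first maximizer of $R^{ia}\cdot(e+\zeta)$, and $a_i^-(\zeta)$ the last maximizer of $R^{ia}\cdot(-e+\zeta)$. Write $b^\pm(\zeta)$ for the corresponding mean tables. At $\zeta=0$ these are $a_i^\pm$ and $b^\pm$. We call $e$ \emph{good} if, for both signs and all $\zeta\in\Net$:
\begin{itemize}
\item[(G1)] $|b^\pm\cdot e\mp\hat m|\leq\alpha$.
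\item[(G2)] $|P(b^+-b^-)|\leq4\sqrt{\alpha\delta}$, and $w=P(b^++b^-)/2$ has $|w|\geq\sqrt\alpha/3$.
\item[(G3)] $|Pb^\pm|\leq K\sqrt{\Lambda\alpha}$, and $|P(b^\pm(\zeta)-b^\pm)-m(1-\epsilon)\zeta|\leq K\sqrt{\Lambda\alpha\delta}$.
\item[(G4)] At most $K\delta N$ agents have $a_i^\pm(\zeta)\neq a_i^\pm$. At most $\alpha\ell N$ agents have two of the values $R^{ia}\cdot(\pm e+\zeta)$ within $13\alpha$ of each other.
\end{itemize}

Each way of failing contributes an exponentially small amount to $\E L(e)$. In checking this we omit factors $\exp(o_N(N))$.
\begin{itemize}
\item Failure of (G1) is $\G$-measurable. By Lemma \ref{lem:gauss} it contributes at most its $\Prob_e$-probability. This is exponentially small, as $b^\pm\cdot e$ is an average of independent sub-Gaussian variables with mean $\pm\hat m+o_N(1)$.

\item On the event $|PY|^2>8\delta p$ we bound half of the exponent in (\ref{eq:L}) by its value at the threshold, and average the other half. The contribution is at most
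\[
\exp(-2\lambda\delta p)\,[\delta(1+\lambda/2)]^{-p/2}\leq\exp(-2(1-\delta)p)\,2^{p/2}.
\]
This gives the first part of (G2). For the second part take $Y^2=\sqrt{N/2}\,(b^++b^-)$, so that $\Sigma={\rm diag}(\lambda,1)$. The event $|PY^2|^2\leq p/2$ contributes at most $\exp(p/4)\,2^{-p/2}$.

\item Divide the agents into two fixed halves. In \ref{app:response} we show that failure of (G3) or (G4) implies one of two events, each depending on one half only and having $\Prob_e$-probability at most $K\exp(-\Lambda p)$. Apply Lemma \ref{lem:gauss} with $I$ equal to that half, so that $\Sigma_{11}=\lambda/2+o_N(1)$. The contribution is at most $K2^{p/2}\exp(-\Lambda p)$.
\end{itemize}
Together with (\ref{eq:first}) this proves that
\be
Z=\int\!\nu({\rm d}e)\,L(e)\,1\{e\ {\rm good}\}\quad{\rm satisfies}\quad\E Z\geq\exp(-o_N(N)).
\label{eq:Z}
\ee
It remains to show that this average is not due to rare disorder alone.

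\section{Solution of the trap counting problem}

For an overlap $q$ write $\vartheta(q)=\sqrt{1-q^2}$. With suitable constants, define the decreasing function
\be
G_*(\vartheta)=\max\Big\{\kappa(1-\vartheta^2),\ \frac12\ln\frac1\vartheta-K\Big\}.
\label{eq:Gstar}
\ee

\begin{proposition}
\label{prop:count}
Let $\alpha$ be small and fix $\vartheta_0\in[\delta,1)$. Outside an event of exponentially small probability, the support of $\nu$ contains at least $\exp[(1-o(1))G_*(\vartheta_0)p]$ traps with $\vartheta(e\cdot e')>\vartheta_0$ for every two of them. The $o(1)$ is uniform in $\vartheta_0$.
\end{proposition}

\noindent\emph{Proof.} There are four stages.

\medskip\noindent
$\bullet$ \emph{Two directions.} Let $q=e\cdot e'$. Let $d(\xi)\in\R^S$ equal $1$ at the first maximum of $\xi$, $-1$ at its last minimum, and $0$ elsewhere. Put
\[
\hat\gamma=\frac1{2N}\sum_id(\xi_i)\cdot d(\xi_i').
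\]
Apply Lemma \ref{lem:gauss} to $\sqrt\lambda\,Y$ and $\sqrt\lambda\,Y'$, with the joint level sets of $e$ and $e'$ as classes. Now $\det(1+\Sigma)=(1+\lambda)^2-\lambda^2\hat\gamma^2$, so
\be
\E L(e)L(e')\leq\exp(o_N(N))\,\E\Big[\exp(pF(\hat\gamma))\prod_i\varphi(\xi_i)\varphi(\xi_i')\Big],
\label{eq:pair}
\ee
where $F(x)=-\frac12\ln(1-(1-\delta)^2x^2)$. On $[-1,1]$ this function obeys $|F'(x)|\leq|x|/\delta$ and $F''\leq2/\delta^2$.

Let $\E_q$ denote the average over standard Gaussian vectors $\xi,\xi'$ with correlation $q$. Define
\[
\gamma=\frac12\E_q[d\cdot d'],\qquad M=\E_q[\varphi\varphi'],\qquad\tilde\gamma=\frac1{2M}\E_q[\varphi\varphi'\,d\cdot d'],
\]
\[
G(q)=\frac12\ln\frac{1-\gamma^2}{1-q^2},
\]
where a prime means evaluation at $\xi'$. In \ref{app:overlap} we prove
\begin{eqnarray}
&&G(q)\geq G_*(\vartheta(q)),\qquad|\gamma|\leq|q|,\qquad|\tilde\gamma|\leq|\gamma|+K\Lambda^{3/2}\sqrt\alpha\,|q|,
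\label{eq:ov1}\\
&&0\leq\alpha^{-1}\ln M\leq K\Lambda^3q^2\min\{1,\Delta/\vartheta(q)\}.
\label{eq:ov2}
\end{eqnarray}

By the central limit theorem, the product in (\ref{eq:pair}) has average $M^N\exp(o_N(N))$. After reweighting by this product, $\hat\gamma$ is an average of independent variables in $[-1,1]$ with mean $\tilde\gamma+o_N(1)$. Hoeffding's inequality then bounds $p^{-1}\ln\E L(e)L(e')$, up to $o_N(1)$, by
\[
\frac{\ln M}\alpha+\sup_{|\tilde\gamma+x|\leq1}\Big[F(\tilde\gamma+x)-\frac{x^2}{2\alpha}\Big]\leq\frac{\ln M}\alpha+F(\tilde\gamma)+\frac{\alpha\tilde\gamma^2}{\delta^2}.
\]
Here we used the bounds on $F'$ and $F''$, and $\delta^2\geq4\alpha$. By (\ref{eq:ov1}), the last two terms are at most $-\frac12\ln(1-\gamma^2)+o(1)q^2$.

The first term is $o(1)G(q)$. Indeed, for $\vartheta\geq\sqrt\Delta$ it is at most $K\Lambda^3\sqrt\Delta\,q^2$. For $\vartheta<\sqrt\Delta$ it is at most $K\ell^{3/4}$, whereas $G\geq\kappa\ell$. Therefore
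\be
\E L(e)L(e')\leq(1-q^2)^{-p/2}\exp[-(1-o(1))G(q)p+o_N(N)].
\label{eq:pair2}
\ee
For all $q$, including $|q|=1$, we also have the crude bound $\exp(\ell p)$, because $F\leq\ell/5$.

\medskip\noindent
$\bullet$ \emph{Many good directions.} Define
\[
W(\vartheta_0)=\int\!\nu({\rm d}e)\nu({\rm d}e')\,L(e)L(e')\,1\{\vartheta(e\cdot e')\leq\vartheta_0\}.
\]
Pairs with $\vartheta\leq\alpha^5$ contribute at most $\exp(-4\ell p+o_N(N))$ to $\E W$, by (\ref{eq:caps}) and the crude bound. On the remaining compact range of $q$, (\ref{eq:caps}) cancels the first factor of (\ref{eq:pair2}). Thus, for $\delta\leq\vartheta_0\leq1$,
\be
\E W(\vartheta_0)\leq\exp[-(1-o(1))G_*(\vartheta_0)p+o_N(N)].
\label{eq:W}
\ee
Taking $\vartheta_0=1$ gives $\E Z^2\leq\exp(o_N(N))$. By (\ref{eq:Z}) and the Paley--Zygmund inequality, $Z\geq\exp(-o_N(N))$ with probability at least $\exp(-o_N(N))$.

For $\vartheta_0<1$, Markov's inequality shows that $W(\vartheta_0)$ exceeds the bound (\ref{eq:W}) by a factor $\exp(G_*(\vartheta_0)p/\ell)$ only with exponentially small probability. Hence, with probability at least $\exp(-o_N(N))$,
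\[
W(\vartheta_0)/Z^2\leq\beta=\exp[-(1-o(1))G_*(\vartheta_0)p].
\]
On this event draw $n=\lfloor1/\beta\rfloor$ independent directions from the law $Z^{-1}L(e)1\{e\ {\rm good}\}\nu({\rm d}e)$. The expected number of pairs with $\vartheta\leq\vartheta_0$ is at most $n/2$. For some draw, deleting one member of each such pair leaves at least $n/2$ separated good directions.

\medskip\noindent
$\bullet$ \emph{Good directions are traps.} Outside an event of exponentially small probability the tables have two further properties:
\begin{itemize}
\item[(R1)] $\sum_{ia}(R^{ia}\cdot y)^2\leq KN|y|^2$ for all $y$.
\item[(R2)] The sum of any set of at most $3\alpha\ell N$ tables has norm at most $\alpha\ell^2N$.
\end{itemize}
The first is the standard operator norm bound \cite{Vershynin}. For the second, fix a set of tables and a unit vector. By Hoeffding's inequality, the projection of the sum exceeds $\alpha\ell^2N/2$ with probability at most $\exp(-p\ell^3/24)$. There are at most $\exp(Kp\ell^2)$ sets, and a $\frac12$-net of the sphere needs at most $5^p$ points.

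Assume (R1) and (R2), and let $e$ be good. Consider an $11$-admissible profile at $y=\pm e+\zeta$, and take $\zeta'\in\Net$ within $\alpha^2$ of $\zeta$. By (R1), only $K\alpha^2N$ agents have $|R^{ia}\cdot(\zeta-\zeta')|>\alpha$ for some $a$. Apart from these and the $11\alpha N$ exceptions, each agent plays within $13\alpha$ of its best value at $\pm e+\zeta'$. By (G4), the profile thus differs from $(a_i^\pm(\zeta'))$ for at most $3\alpha\ell N$ agents. So all but $O(\delta N)$ agents play $a_i^\pm$, and (R2) gives $b=b^\pm(\zeta')+O(\alpha\ell^2)$. Now (G2) and (G3) yield (\ref{eq:w}) and (\ref{eq:T1}).

To get (\ref{eq:T2}), let $h(y)=N^{-1}\sum_i\max_aR^{ia}\cdot y$. By (G1), $h(\pm e)=\hat m+O(\alpha)$. Along the segment $\pm e+s\zeta$, $0\leq s\leq1$, the function $h$ is piecewise linear with slope $b^\pm(s\zeta)\cdot\zeta$. Integrating (\ref{eq:T1}), and using $\epsilon\delta^2\leq\alpha$, we find
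\[
h(\pm e+\zeta)=\hat m+w\cdot\zeta+\frac m2|\zeta|^2+O(\alpha).
\]
Admissibility and (R2) give $b\cdot y=h(y)+O(\alpha\ell^2)$. This proves (\ref{eq:T2}), even for $11$-admissible profiles.

\medskip\noindent
$\bullet$ \emph{Typical disorder.} Let $\mathcal A$ be the event that (R1) and (R2) hold and that the separated family of good directions exists. We have shown that $\Prob(\mathcal A)\geq\exp(-o_N(N))$.

Let $D$ be the least number of agents whose tables must be replaced in order to reach $\mathcal A$. Changing one agent changes $D$ by at most one. The bounded differences inequality \cite{McDiarmid} gives $\Prob(|D-\E D|\geq s)\leq2\exp(-2s^2/N)$. Since $D=0$ on $\mathcal A$, this forces $\E D=o_N(N)$. Hence, outside an event of exponentially small probability, $D\leq\alpha N$ and the actual tables satisfy (R2).

A $10$-admissible profile for the actual tables is then $11$-admissible for the nearby tables in $\mathcal A$. By (R2), its two mean tables differ by $O(\alpha\ell^2)$. The choices $a_i^\pm(e)$ differ for at most $\alpha N$ agents. Every member of the family is therefore a trap for the actual tables. \hfill$\square$

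\section{Application to the strategy frequencies}

\emph{Proof of Theorem 1.} Apply Proposition \ref{prop:count} with $\vartheta_0=\delta\ell$. Since $G_*(\delta\ell)=(\frac15-o(1))\ell$, we obtain at least $\alpha^{-p/6}$ traps.

Without noise, and with $|v_{ia}(0)|\leq\alpha/4$, every profile played is $1$-admissible. Proposition \ref{prop:dyn} gives (a), where $H=0$ follows from the boundedness of $y(t)$.

With additive weak noise, an agent has a noise term larger than $\alpha/4$ in modulus with probability at most $16S\alpha^2\leq\alpha/2$. For either type of noise, Chernoff's bound thus shows that a given round fails to be $1$-admissible with probability at most $\exp(-p/6)$. A union bound over rounds gives (c).

For (b), consider the events that an agent has prescribed values of $a^\pm(e)$ and $a^\pm(e')$, as $e$ and $e'$ vary. Each is a fixed Boolean combination of a bounded number of half-space conditions with $O(p)$ parameters. These events therefore have VC dimension $O(p)$. For a class of VC dimension $V$, the expected uniform deviation of empirical frequencies from probabilities is $O(\sqrt{V/N})$ \cite{Vershynin}. Combined with bounded differences, this bounds all the deviations by $K\sqrt\alpha$, outside an event of exponentially small probability. On the support of $\nu$ the probabilities equal their Gaussian values up to $o_N(1)$.

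By \ref{app:overlap}, the Gaussian probability of $a^+(e)\neq a^+(e')$ is at least $\kappa\vartheta$, and the same holds for $a^-$. For $S\geq3$ it holds also for the event that the unordered pairs $\{a^+,a^-\}$ differ. As $\vartheta\geq\delta\ell$, this outweighs the $O(\delta)$ errors in (a) and in (\ref{eq:freq}), which proves (b).

Finally, take $\vartheta_0=\sqrt{1-q_0^2}$ in Proposition \ref{prop:count}. The Gaussian probability of equal maximizers is $1/S+O(|q|)$, by (\ref{eq:hermite}) below. The same uniform estimate then gives the last assertion. \hfill$\square$

\medskip
Two short arguments limit how far the theorem could be improved.

First, take $v(0)=0$, no noise, and a fixed order of preference for breaking ties after round $0$. The profile in any later round is determined by the signs of $n=NS(S-1)/2$ linear forms in $y\in\R^p$. These have at most $\sum_{k\leq p}2^k{n\choose k}\leq(K/\alpha)^p$ sign patterns. No family of runs with the property in (b) can be larger. The logarithm of the largest such family is therefore of exact order $p\ln(1/\alpha)$.

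Second, the alternation cannot be perfect.

\begin{proposition}
Fix $S\geq2$ and $\alpha\in(0,1]$. With probability tending to one, in every run with $H=0$ at least $p/(2S)$ agents have a frequency outside $\{0,\frac12,1\}$.
\end{proposition}

\noindent\emph{Proof.} $H=0$ means that $\sum_{ia}f_a^iR^{ia}=0$. Fix a set $J$ of fewer than $p/(2S)$ agents, and frequencies in $\{0,\frac12,1\}$ for the others. There are $\exp(O(N))$ such choices. The vector $V=\sum_{i\notin J}\sum_af_a^iR^{ia}$ must lie in the span of the tables of $J$, which has dimension at most $p/2$.

Condition on those tables. The coordinates of $V$ are independent, and by the Littlewood--Offord inequality each takes any given value with probability at most $K/\sqrt N$. A vector in the span is determined by a fixed set of at most $p/2$ of its coordinates (this is Odlyzko's argument \cite{Odlyzko}). The probability is thus at most $(K/\sqrt N)^{p/2}$, and a union bound finishes the proof. \hfill$\square$

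\section{Discussion}

We have constructed stationary states of the standard batch MG in its high-volatility phase, for every $S\geq2$ and sufficiently small $\alpha$. In these states the strategy frequency problem has a simple answer to leading order: agents divide their time equally between their best and their worst strategy along one common direction. The two-strategy behaviour seen in \cite{SC} can thus persist forever, although not exactly.

The states share their conserved quantities, have $H=0$, and have the same volatility to leading order. They are told apart by the direction of the oscillation. For $S\geq3$ the difference shows already in the long-time frequencies. For $S=2$ it shows in the relative phases of the agents. Convexity of $H$ does not prevent this multiplicity, because $H$ involves only the time average of the bids.

Several questions remain. Our $\alpha_0$ is very small, and we do not know how far towards $\alpha_c(S)$ the traps extend. We have not treated stronger noise or on-line dynamics. Above all, we have not determined the fate of a random first round. Gapped states of spin glasses are hard to find for large classes of algorithms \cite{HS}, which suggests that a typical run may wander for a very long time before it meets a trap.

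\appendix
\section{Gaussian limits for binary tables}
\label{app:gauss}

\begin{lemma}
\label{lem:indep}
Let $e$ be a unit vector with $|e|_\infty\to0$, and take a fixed number of bounded vectors $\theta_j\perp e$. For a random table $R$, in every subsequential limit in law, $R\cdot e$ is standard Gaussian and independent of $(R\cdot\theta_j)_j$.
\end{lemma}

\noindent\emph{Proof.} Let $\theta$ be a fixed linear combination of the $\theta_j$, and put $B=\{\mu:\theta_\mu^2>|e|_\infty\}$. Then $|e_B|^2\leq|\theta|^2|e|_\infty\to0$, and hence $e_{B^c}\cdot\theta_{B^c}=-e_B\cdot\theta_B\to0$. Off $B$ all coordinates of $e$ and $\theta$ tend to zero. So, for fixed $s$,
\[
\prod_\mu\cos(se_\mu+\theta_\mu)=\exp(-s^2/2)\prod_\mu\cos\theta_\mu+o_N(1),
\]
which is the required factorization of the characteristic function. \hfill$\square$

\medskip
All these projections are uniformly sub-Gaussian. The functions that we average are discontinuous only on sets of Lebesgue measure zero in $\xi$, for given values of the other projections. We may therefore calculate single-agent averages as though $\xi$ were Gaussian and independent of the projections orthogonal to $e$. The error is $o_N(1)$, uniformly in those directions, even if they are concentrated on a few columns.

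\medskip\noindent
\emph{Proof of Lemma \ref{lem:gauss}.} Order the columns within each class. For a column $\mu$, let $n_\mu$ count the columns of its class from $\mu$ onwards. Let $\overline Y_\mu$ and $\overline R^{ia}_\mu$ be averages over those columns, and write $Y_\mu=(Y^1_\mu,Y^2_\mu)$. Helmert's identity for a sum of squares states that
\[
|\Pi Y^1|^2+|\Pi Y^2|^2=\sum_{\mu:\,n_\mu>1}|\eta_\mu|^2,\qquad\eta_\mu=\sqrt{\frac{n_\mu}{n_\mu-1}}\,(Y_\mu-\overline Y_\mu).
\]
Call a column regular if $n_\mu\geq\sqrt p$. All but $o_N(N)$ columns are regular. Given $\G$, reveal the columns one at a time, the regular ones first, respecting the order within each class.

When $\mu$ is reached, the numbers $\overline R^{ia}_\mu$ are known. By exchangeability, the entries $R_\mu^{ia}$ with $i\notin I$ are independent signs with these means. Thus $\eta_\mu$ is a sum of independent centred terms of size $O_\alpha(N^{-1/2})$, plus a known shift from the agents in $I$.

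Let $E_\mu$ be the event $\sum_{ia}(\overline R^{ia}_\mu)^2\leq Np^{-1/4}$. If $\mu$ is regular and $E_\mu$ holds, the conditional covariance of $\eta_\mu$ is $\Sigma+o_N(1)$. The central limit theorem then gives
\be
\E[\exp(-|\eta_\mu|^2/2)\,|\,{\rm past}]\leq\det(1+\Sigma)^{-1/2}(1+o_N(1))
\label{eq:column}
\ee
uniformly, since a shift only lowers the Gaussian average. If $I$ is empty there is no shift, and (\ref{eq:column}) is an equality.

An average $\overline R$ of $n$ unbiased signs satisfies $\E\exp(n\overline R^2/4)\leq\sqrt2$. So some regular column violates $E_\mu$ with probability at most $p\,2^{NS/2}\exp(-Np^{1/4}/4)$. By Markov's inequality, the conditional probability of this given $\G$ is at most $\exp(-N^{1.1})$, outside an event of probability at most $\exp(-N^{1.1})$.

On the complement of $E_\mu$, replace the factor $\exp(-|\eta_\mu|^2/2)$ by $\det(1+\Sigma)^{-1/2}$. This changes the conditional average of the product over regular columns by at most $\exp(-N^{1.1})$, which is negligible. After the replacement, (\ref{eq:column}) can be applied column by column.

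The factors from the other columns are at most one. If $I$ is empty, each of their $\eta_\mu$ has a bounded conditional second moment. Jensen's inequality then bounds the conditional average of their product from below by $\exp(-o_N(N))$. \hfill$\square$

\section{The response to a small turn}
\label{app:response}

We work under $\Prob_e$ and treat the sign $+$. The other sign is the same because $\varphi$ is even. We use Lemma \ref{lem:indep} throughout. For $\zeta\perp e$ and a unit vector $\omega\perp e$, put $g_a=R^a\cdot\zeta$ and $k_a=R^a\cdot\omega$, where $R^a$ are the tables of one agent. Write $a(\xi)$ for the maximizer of $\xi$. A bound on the density of $\xi_a-\xi_b$ gives
\be
\Prob_\xi\{a(\xi+g)\neq a(\xi+g')\}\leq K|g-g'|_\infty.
\label{eq:switch}
\ee

\emph{The mean.} Let $|\zeta|\leq3\delta$ and $U=k_{a(\xi+g)}-k_{a(\xi)}$. The function $\pi_a(g)=\Prob_\xi\{a(\xi+g)=a\}$ has bounded second derivatives, and $\partial_b\pi_a(0)=\E[\xi_b1\{a(\xi)=a\}]$. Also $\E k_ag_b=\delta_{ab}\,\omega\cdot\zeta$. Without reweighting, Taylor expansion therefore gives
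\[
\E U=\sum_a\E[k_a(\pi_a(g)-\pi_a(0))]=m\,\omega\cdot\zeta+O(\delta^2).
\]
The function $\varphi-(1-\epsilon)$ vanishes on $\D$ and is at most $2\epsilon$. Off $\D$, one can have $U\neq0$ only if $|g|_\infty\geq\Delta/2$. By (\ref{eq:switch}),
\[
|\E\varphi U-(1-\epsilon)\E U|\leq K\epsilon\,\E\big[|k|_\infty|g|_\infty^2\big]/\Delta=O(\epsilon\delta/\Lambda).
\]
Since $\epsilon\delta/\Lambda=\sqrt{\alpha\delta}\geq\delta^2$, the mean of $U$ under $\Prob_e$ is $m(1-\epsilon)\,\omega\cdot\zeta+O(\sqrt{\alpha\delta})$.

\emph{The fluctuations.} Let $\rho_j=3\delta2^{-j}$, and let $j_*=O(\ell)$ be the first index with $\rho_j\leq\alpha^2$. Choose $\rho_j$-nets $\Net_j$ of the ball $\{\zeta\perp e:|\zeta|\leq3\delta\}$, with $\Net_0=\{0\}$ and $|\Net_j|\leq(3\cdot2^j)^p$. Set $\Net=\Net_{j_*}$. Link each $\zeta\in\Net_j$ to a point $\zeta'\in\Net_{j-1}$ within distance $2\rho_j$.

For such a link, $U=k_{a(\xi+g)}-k_{a(\xi+g')}$ satisfies $\E[\varphi\,U^2\exp|U|]\leq K\rho_j$, by (\ref{eq:switch}) and sub-Gaussianity. Bernstein's inequality shows that the average of $U$ over one half of the agents deviates from its mean by more than $K(\sqrt{\rho_js}+s)$ with probability at most $2\exp(-Ns)$.

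Take $s=K\alpha(\Lambda+j)$. Sum the probabilities over all $j$, all links, and all $\omega$ in a $\frac12$-net of size at most $5^p$. The total is at most $\exp(-\Lambda p)$. Otherwise, the deviations along any chain of links add up to at most
\[
K\sum_{j\leq j_*}\Big(\sqrt{\alpha\delta2^{-j}(\Lambda+j)}+\alpha(\Lambda+j)\Big)\leq K\sqrt{\Lambda\alpha\delta}.
\]
Together with the mean, this gives the second part of (G3) for that half. The first part follows from the same inequality with $U=k_{a(\xi)}$, whose mean is $o_N(1)$, and with $\rho_j$ replaced by $1$.

\emph{The counts.} Fix $\zeta\in\Net$. An agent changes strategy with probability $O(\delta)$, and has two values within $13\alpha$ with probability $O(\alpha)$. Binomial tail bounds show that one half contains more than $K\delta N/2$ agents of the first kind with probability at most $\exp(-\delta N)$. It contains more than $\alpha\ell N/2$ agents of the second kind with probability at most $(K/\ell)^{\ell p/2}$. Since $|\Net|\leq\exp(K\ell p)$, both bounds remain below $\exp(-\Lambda p)$ after summation over $\Net$. If the estimates hold for both halves and both signs, then (G3) and (G4) hold.

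\section{Overlap estimates}
\label{app:overlap}

Let $\psi_n$ be the degree $n$ component of the Hermite expansion of $\psi$. For square integrable $\psi$ and $\tilde\psi$, Mehler's formula is
\be
\E_q[\psi(\xi)\cdot\tilde\psi(\xi')]=\sum_{n\geq0}q^n\langle\psi_n,\tilde\psi_n\rangle.
\label{eq:hermite}
\ee

\emph{Changes of maximizer.} For $q\geq0$ write $\xi'=q\xi+\vartheta\xi''$, with $\xi''$ an independent standard Gaussian vector. With probability at least $\kappa\vartheta$, the top two components of $\xi$ are within $\vartheta$ of each other. Given this, with probability at least $\kappa$ the component of $\xi''$ at the runner-up exceeds all its other components by more than one. The runner-up of $\xi$ is then the maximizer of $\xi'$. For $S\geq3$ it is not the minimizer of $\xi$, so the unordered pairs differ as well.

For $q<0$ the maximizers differ with probability at least $\frac12$. The statement about unordered pairs is unchanged under $\xi'\to-\xi'$.

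\emph{The function $G$.} As $d$ is odd almost everywhere and $|d|^2=2$, (\ref{eq:hermite}) gives $\gamma=\sum_{n\ {\rm odd}}\gamma_nq^n$ with $\gamma_n\geq0$ and $\sum_n\gamma_n=1$. Since $d$ is not linear, $\gamma_1<1$. Hence
\[
|\gamma|\leq|q|\,[1-(1-\gamma_1)(1-q^2)],\qquad\frac{1-\gamma^2}{1-q^2}\geq1+(1-\gamma_1)q^2,
\]
and so $G\geq\kappa q^2$. For $q\geq0$ we also have $1-\gamma=\frac14\E_q|d-d'|^2\geq\kappa\vartheta$, by the preceding paragraph. As $G$ is even, $G\geq\frac12\ln(1/\vartheta)-K$. Together these give $G\geq G_*(\vartheta)$.

\emph{The reweighting.} As $\varphi$ is even with mean one, $M-1$ is a series in $q^2$ with nonnegative coefficients and no constant term. In particular $M\geq1$. Moreover
\[
M-1\leq4\epsilon^2\,\Prob_q(\xi\in\D,\ \xi'\in\D)\leq K\epsilon^2\Delta\min\{1,\Delta/\vartheta\},
\]
because, given $\xi$, each difference $\xi'_a-\xi'_b$ has density at most $K/\vartheta$. For $|q|\leq\frac12$ the series gives $M(q)-1\leq4q^2(M(\frac12)-1)$. Since $\epsilon^2\Delta=\Lambda^3\alpha$, this proves (\ref{eq:ov2}).

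Finally, $d$ and $(\varphi-1)d$ are odd, and the latter has $L^2$ norm $O(\epsilon\sqrt\Delta)$. By (\ref{eq:hermite}) and the Cauchy--Schwarz inequality, $|M\tilde\gamma-\gamma|\leq K\epsilon\sqrt\Delta\,|q|$. With $M\geq1$ this completes the proof of (\ref{eq:ov1}).

\end{document}
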